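\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\hk}{\hat\kappa}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator*{\argmin}{argmin}

\title{Proximity Constraints Can Force a Curse of Dimensionality\\ on the Model Order of Networked Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

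\begin{document}
\maketitle

\begin{abstract}
We ask how many terms each agent of a network must store to solve a kernel learning problem with proximity constraints. Pradhan, Bedi, Koppel and Rajawat bound this model order by $O(\ve^{-2p})$ for optimality gap $\ve$ in dimension $p$, with a constant that depends on the network and its tolerances. An isolated agent needs only $O(\ve^{-2})$ terms. We show that $2p$ is nevertheless the right exponent for a guarantee that is uniform over networks and tolerances. We work with translation-invariant kernels on the torus, uniform inputs, convex Lipschitz losses, the gap per agent, and models built from kernel evaluations and Fourier features. For every Lipschitz kernel, $O(\ve^{-2p})$ Fourier features suffice on every network, with no constraint violation. For one explicit $C^1$ kernel and a regularizer that shrinks with $\ve$, this many terms are necessary up to logarithms, even if each agent picks its own dictionary and the constraints need only hold on average. For periodic Gaussian and Mat\'ern kernels, the answer under exact feasibility is $\ve^{-p/2}$ up to logarithms, and no kernel with full spectrum does better. If only kernel evaluations are allowed, the worst-case gap can decay arbitrarily slowly, even for analytic kernels on the circle. The lower bounds hold for all algorithms. They use the absolute-difference constraint on networks of maximum degree three, whose size grows and whose tolerances shrink as $\ve\to0$.
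\end{abstract}

\section{Introduction}\label{sec:intro}

When the agents of a network observe different data, a common model is often a poor fit for all of them. Proximity constraints relax consensus by asking only that neighbors make similar predictions \cite{prox}. If the models lie in a reproducing kernel Hilbert space (RKHS), each agent must also limit its \emph{model order}, the number of terms in the expansion that it stores. Greedy compression does this for one learner in \cite{polk} and for consensus networks in \cite{gppm}. Pradhan \emph{et al.} \cite{halk} extend it to proximity constraints. For Lipschitz kernels in dimension $p$, they state that gap $\ve$ and zero average violation are reached with model order $O(\ve^{-2p})$. The hidden constant depends on the number of agents $V$, the Slater margin $\xi$, and the dual iterates.

The exponent $2p$ comes from a packing of the input space \cite{engel}, and there is good reason to think it loose. For one learner, random subspaces give guarantees that do not involve $p$ \cite{nystrom}, and random features do the same under consensus \cite{coke}. The lower bounds for budgeted kernel learning in \cite{cms} concern one learner and also have exponents free of $p$. We know of no lower bound in which the coupling between agents raises the model order.

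In this work we show that it does. To remain feasible, agents must shorten their models without increasing the distances between them. For the mean-square distance, orthogonal projection does this at no extra cost. For the mean absolute distance, which is the example given in \cite{halk}, it can require a model order exponential in $p$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|llllc|}
\hline
Reference & Kernel & Proximity & Model order & Free of $V$ and $\xi$\\
\hline
\cite{halk} & Lipschitz & convex & $O(\ve^{-2p})$ & no\\
Prop. \ref{prop:easy} & any & absolute & $O((1+1/\xi)^{2}\ve^{-2})$ & no\\
Prop. \ref{prop:easy} & any & squared & $O(\ve^{-2})$ & yes\\
\textbf{Thms. \ref{thm:upper}, \ref{thm:lip}} & worst Lipschitz & convex or absolute & $\tilde\Theta(\ve^{-2p})$ & yes\\
\textbf{Thms. \ref{thm:upper}, \ref{thm:sat}} & Gaussian, Mat\'ern & convex or absolute & $\tilde\Theta(\ve^{-p/2})$ & yes\\
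\hline
\end{tabular}
\caption{Model order for gap $\ve$ and zero violation. All rows but the first are under Assumptions \ref{as:kernel}--\ref{as:prox}, allow Fourier features, and take the worst case over $\lambda\in(0,1]$. The notation $\tilde\Theta$ hides logarithms, with $p$ and the kernel fixed.}\label{tab}
\end{table}

We work with translation-invariant kernels on the torus and uniform inputs (Sec. \ref{sec:prob}), and build the hard networks in Sec. \ref{sec:con}. The results, stated in Sec. \ref{sec:res}, are as follows.
\begin{itemize}
\item For every Lipschitz kernel, $O(\ve^{-2p})$ Fourier features give a feasible solution with gap $\ve$ per agent. The constant does not depend on the network, the tolerances or the regularizer (Thm. \ref{thm:upper}).
\item The exponent $2p$ in such a bound cannot be lowered (Thm. \ref{thm:lip}). The example has an explicit $C^1$ kernel, a regularizer of order roughly $\ve$, and a network of degree three and quasi-polynomial size. Agents may know the distributions, choose their own dictionaries, and meet the constraints only on average, as in \cite{halk}.
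\item Smoothness helps only up to a point. Every kernel with full spectrum needs about $\ve^{-p/2}$ terms for exact feasibility on some network, and this is tight for Gaussian and Mat\'ern kernels (Thm. \ref{thm:sat}). For Mat\'ern kernels the network has polynomial size, and feasibility on average does not help.
\item Fourier features cannot be dropped from the upper bound. With kernel dictionaries alone, there is no rate that is uniform over networks and tolerances and valid for all analytic kernels on the circle (Thm. \ref{thm:dict}).
\end{itemize}

{\bf Discussion of Rates} Table \ref{tab} shows how far the bound of \cite{halk} can be improved. One can remove its dependence on $p$, or its dependence on the network and the tolerances, but not both. In particular, we do not claim that $\ve^{-2p}$ is tight for a fixed instance as $\ve\to0$.

{\bf Related Techniques} The obstruction has classical linear ancestors. Positive polynomial operators of degree $n$ cannot converge faster than $n^{-2}$ \cite{korovkin,devore}, and the same holds for positive operators of rank $n$ \cite{videnskii}. Korovkin-type theorems for contractions of $L^1$ appear in \cite{berens}. An operator of bounded norm on $L^1$ that fixes a given subspace may need rank exponential in its dimension \cite{fjs}. Lipschitz approximation schemes with a common parameter space are studied in \cite{stable}, and finite subsets of $L^1$ that resist dimension reduction are constructed in \cite{bc}. These results do not apply directly here. Our agents need not apply any operator, share any subspace, or keep any distance from shrinking, and they may randomize. Our graph is a form of de Bruijn's multigrid \cite{debruijn}, and we handle agent-specific dictionaries with Warren's bound on sign patterns \cite{warren,gj}.

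\section{Problem Formulation}\label{sec:prob}

Consider a symmetric connected network with $V$ agents and link set $\mathcal E$. Agent $i$ has a random pair $(x_i,y_i)$ and a loss $\ell_i$. Let $\cB$ be the unit ball of an RKHS $\cH$, and let $\lambda\in(0,1]$. The problem is
\begin{align}
S(\bff)&:=\frac1V\sum_{i=1}^V\Big(\E[\ell_i(f_i(x_i),y_i)]+\frac\lambda2\|f_i\|_\cH^2\Big),\nonumber\\
\bff^\star&:=\argmin_{\bff\in\cB^V}S(\bff)\quad\text{s.t.}\quad H_{ij}(\bff):=\E[h_{ij}(f_i(x_i),f_j(x_i))]\le\gamma_{ij},\quad (i,j)\in\mathcal E.\label{eq:prob}
\end{align}
This is the problem of \cite{halk} with two changes. First, we divide the objective by $V$, so that adding agents does not inflate the gap. Second, we make the ball part of the problem, whereas \cite{halk} keeps the iterates in a ball and assumes that it contains the optimum. Our lower bounds also hold without the ball (Remark \ref{rem:ball}).

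\subsection{Kernels and Model Order}

Inputs lie in $[0,1]^p$ with opposite faces identified. Integrals and the norms $\|\cdot\|_1,\|\cdot\|_2$ of functions refer to Lebesgue measure. The kernel is
\begin{equation}\label{eq:kernel}
\kappa(x,x')=\sum_{\omega\in\mathbb Z^p}\hk_\omega\cos 2\pi\omega^T(x-x'),\qquad \hk_\omega=\hk_{-\omega}\ge0,\qquad \sum_\omega\hk_\omega\le1 .
\end{equation}
Then $\|f\|_\cH^2=\sum_\omega|\hat f_\omega|^2/\hk_\omega$, and $|f|\le1$ for $f\in\cB$. We say that $\kappa$ has \emph{full spectrum} if every $\hk_\omega$ is positive. Examples are the periodic Gaussian kernel $\exp(-\sum_j\sin^2(\pi(x_j-x_j'))/\varsigma^2)$ and the periodic Mat\'ern kernels, by which we mean those with $\hk_\omega\asymp(1+|\omega|^2)^{-s}$ for some $s\ge(p+1)/2$.

The \emph{Fourier features} $\cos2\pi\omega^Tx$ and $\sin2\pi\omega^Tx$ are the eigenfunctions of $\kappa$. Let $\sigma_1\ge\sigma_2\ge\cdots$ list the eigenvalues $\hk_\omega$, and let $\Pi_M$ project onto the first $M$ eigenfunctions. Then
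\begin{equation}\label{eq:tail}
\|f-\Pi_Mf\|_2^2\le\sigma_{M+1}\|f\|_\cH^2,\qquad \sigma_{M+1}\le1/M.
\end{equation}

Let $\cK_M$ be the set of expansions $\sum_{l=1}^Mw_l\kappa(d_l,\cdot)$ with arbitrary weights and centers. Let $\cF_M\supset\cK_M$ be the set of linear combinations of $M$ terms, each a kernel evaluation $\kappa(d,\cdot)$ or a Fourier feature. For a class $\cF$, we define two error floors:
\begin{align*}
\Delta(\cF)&:=\inf\{S(\bff)-S(\bff^\star):\ \bff\in(\cF\cap\cB)^V,\ H_{ij}(\bff)\le\gamma_{ij}\text{ for all links}\},\\
\bar\Delta(\cF)&:=\inf\{\E S(\bff)-S(\bff^\star):\ \bff\text{ random in }(\cF\cap\cB)^V,\ \E H_{ij}(\bff)\le\gamma_{ij}\text{ for all links}\}.
\end{align*}
Different agents may use different terms, and $0\le\bar\Delta\le\Delta$. The second floor matches the criteria of \cite[Thm. 2]{halk}. Indeed, suppose that an algorithm keeps its iterates in $\cF\cap\cB$ and has zero expected violation on time average. Its iterate at a uniformly random time is then a competitor in $\bar\Delta(\cF)$. So its average expected gap is at least $\bar\Delta(\cF)$, for every horizon.

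\subsection{A Positive Smoothing Kernel}

The Fej\'er--Korovkin kernel \cite{korovkin,devore} is
$\frac{2}{m+2}\big|\sum_{k=0}^m\sin\frac{(k+1)\pi}{m+2}\,e^{2\pi \mathrm i kt}\big|^2$.
It is an even probability density of degree $m$ on the circle. Its Fourier coefficients are nonnegative, and the first equals $\cos\frac\pi{m+2}$. Let $J_m$ be its $p$-fold product. Since $\sin^2\pi kt\le k^2\sin^2\pi t$, the Fourier coefficients of $J_m$ satisfy
\begin{equation}\label{eq:J}
0\le\hat J_\omega\le1,\qquad 1-\hat J_\omega\le|\omega|^2\Big(1-\cos\frac\pi{m+2}\Big)\le\frac{5|\omega|^2}{(m+2)^2}.
\end{equation}

\section{Network Construction}\label{sec:con}

The idea is to cut a cube of smooth functions into cells, according to the rounded values of the function at many sites. Neighboring cells differ at one site. We choose the losses so that, in every good solution, the models of neighboring cells differ by a narrow bump at that site. Models a short path apart then differ by a random pattern of many bumps, which no short expansion can reproduce. Throughout this section, $\kappa$ has full spectrum.

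\subsection{Sites and Frequencies}

Let $K$ be the least power of two with $K\ge2^{16}p^2$, and let $n>K$ be a power of two. Partition the torus into $N=(n/K)^p$ cubes $Q_1,\dots,Q_N$ of side $K/n$. Let $\Lambda$ be the set of midpoints of the grid of side $1/(2Kn)$; we call its elements \emph{sites}. Each $Q_k$ contains $b=(2K^2)^p$ sites, and $k(z)$ denotes the index of the cube containing $z$. Put
\begin{equation}\label{eq:psi}
\psi(x):=\prod_{j=1}^p\Big(\frac{\sin\pi nx_j}{n\sin\pi x_j}\Big)^2=\prod_{j=1}^p\ \prod_{1\le 2^i<n}\cos^2(\pi2^ix_j),
\end{equation}
so that $n^p\psi$ is the Fej\'er density. We observe a function $u$ through its smoothed masses on the cubes,
\[
Xu:=\Big(\int u\chi_k\Big)_{k=1}^N,\qquad \chi_k:=(n^p\psi)*\mathbf 1_{Q_k}.
\]

We use one of two weighted frequency sets:
\begin{itemize}
\item[(D1)] $W=\{\be_1,\dots,\be_p\}$, with weights $\beta_\omega=(n^2-1)/3$;
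\item[(D2)] $W=\{2^i\be_j:1\le2^i<n,\ 1\le j\le p\}$, with weights $\beta_\omega=1$.
\end{itemize}
Let $q(x)=\sum_{\omega\in W}\beta_\omega\sin^2\pi\omega^Tx$ and $A=\sum_\omega\beta_\omega\ge1$. In both cases, \eqref{eq:psi} and $\sin^2\pi2^it\le4^i\sin^2\pi t$ give
\begin{equation}\label{eq:q}
1-\psi\le q\le A,\qquad \sum_\omega\beta_\omega|\omega|^2\le pn^2/3 .
\end{equation}
Let $d=2|W|+1$. Let $v=(v_0,\dots,v_{d-1})$ list the constant $v_0=1$ and the features $\cos2\pi\omega^Tx$, $\sin2\pi\omega^Tx$ for $\omega\in W$. The Euclidean length $|v|$ of $v(x)$ does not depend on $x$. Expanding $q$ gives
\begin{equation}\label{eq:peak}
A-q(x-z)=\sum_lA_lv_l(x)v_l(z),\qquad \sum_lA_l=\tfrac32A,
\end{equation}
where $A_0=A/2$ and $A_l=\beta_\omega/2$ if $v_l$ has frequency $\omega$. Let $\kappa_l$ be the eigenvalue of $v_l$, and set
\begin{equation}\label{eq:par}
\Gamma=\sum_l\frac1{\kappa_l},\qquad a=\frac12\min\Big\{\frac1{\sqrt\Gamma},\frac1{\lambda\Gamma}\Big\},\qquad \ve_0=\frac{10^{-6}a}{A},\qquad G=\frac{3A}{2a},\qquad \underline\kappa=\min_{\|\omega\|_\infty\le Kn}\hk_\omega .
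\end{equation}
Finally, choose a rounding step $\tau$ such that $2a/\tau$ is an integer and
\begin{equation}\label{eq:tau}
\tau_0/2\le\tau\le\tau_0,\qquad \tau_0^2:=\min\{a^2,\ \underline\kappa/4,\ \underline\kappa\,\ve_0/\lambda\},
\end{equation}
and let $\gamma=\tau/|\Lambda|=\tau/(bN)$.

\subsection{Cells and Facets}

Fix shifts $\phi_z\in[0,1)$ for $z\in\Lambda$. On the cube $\cU=[-a,a]^d$ define the integers
\[
I_z(\theta)=\lfloor\theta^Tv(z)/\tau+\phi_z\rfloor .
\]
The hyperplanes on which they jump cut $\cU$ into convex \emph{cells} $C$. A \emph{facet} $e$ is a $(d-1)$-dimensional face shared by two cells. The vectors $v(z)$ are distinct and have first entry $1$, so hyperplanes of different sites are not parallel. Each facet therefore belongs to a single site $z_e$. We name its two cells $e^-$ and $e^+$ so that $I_{z_e}$ increases by one from $e^-$ to $e^+$; the other $I_z$ do not change. Let
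\[
\pi_e=\frac{\gamma\,\area(e)}{|v|\vol(\cU)} .
\]
Here $\area(e)/|v|$ is the area of the projection of $e$ along the $\theta_0$ axis. Almost every line through $\cU$ in that direction crosses $2a/\tau$ facets of each site. Hence
\begin{equation}\label{eq:pi}
\sum_{e:\,z_e=z}\pi_e=\gamma/\tau=1/|\Lambda|\quad\text{for every site }z,
\end{equation}
and $\pi$ is a probability distribution on facets.

A \emph{configuration} $\bff=(f_C)$ assigns a function in $\cH$ to each cell. Its increments and its \emph{defect} are
\begin{equation}\label{eq:defect}
u_e=\frac{f_{e^+}-f_{e^-}}\gamma,\qquad D_e=A-\int u_e(x)\big(A-q(x-z_e)\big)dx,\qquad D(\bff)=\sum_e\pi_eD_e .
\end{equation}
It is \emph{admissible} if every $f_C$ lies in $\cB$ and every $\|u_e\|_1\le1$. In that case, $D_e$ is small only if $u_e$ is close to a probability density concentrated where $q(\cdot-z_e)$ is small.

To detect patterns of bumps we use a short random segment. Let $\rho=1-2^{-1/b}$, and draw $\theta$ uniformly from $\{\theta\in\cU:\theta_0\le a-\rho\tau\}$. The segment starts at $\theta$ and runs a length $\rho\tau$ in the positive $\theta_0$ direction. Let $C^-$ and $C^+$ be its first and last cells, and let $Z_k$ be the number of facets it crosses whose sites lie in $Q_k$. These are well defined almost surely. Put
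\begin{equation}\label{eq:err}
\Err(\bff)=\frac1N\,\E\Big\|\frac{X(f_{C^+}-f_{C^-})}\gamma-Z\Big\|_1,\qquad P_C=\frac{\Pr[C^-=C]+\Pr[C^+=C]}2 .
\end{equation}

\subsection{Agents and Losses}

Let $J=J_{Kn}$. For each cell, pick an interior point $\theta_C$ and define
\[
g_C=J*(\theta_C^Tv)=:\sum_lg_{C,l}v_l,\qquad
\mathbf n_C=\frac1{\vol(\cU)}\int_{\partial C\cap\partial\cU}\mathbf n,\qquad
c_C=\sum_lA_l\,\mathbf n_{C,l}\,v_l ,
\]
where $\mathbf n$ is the outer unit normal. We have $|g_{C,l}|\le a$ and $\sum_C|\mathbf n_{C,l}|\le1/a$. Therefore $\|g_C\|_\cH\le1/2$ and $\sum_C\|c_C\|_\infty\le G$.

Let $\deg C$ be the number of facets of $C$, and let $V_0=\sum_C(1+\deg C)$. Replace each cell by a path of
\[
V_C=1+\deg C+\big\lfloor V_0\big(\|c_C\|_\infty/G+P_C\big)\big\rfloor
\]
agents. Then $V=\sum_CV_C\le3V_0$, and the weights $w_C=V_C/V$ satisfy
\begin{equation}\label{eq:w}
3w_C\ge\|c_C\|_\infty/G+P_C .
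\end{equation}
For each facet, link one agent of $e^-$ to one agent of $e^+$ with tolerance $\gamma$, using each agent at most once. The links within paths have tolerance $\xi=\delta\gamma/(2V)$, where $\delta\in(0,1]$ is chosen later. All links use $h_{ij}(u,u')=|u-u'|$. The network is connected and has maximum degree at most three. At most $2d/\gamma$ hyperplanes meet $\cU$, so there are at most $(3d/\gamma)^d$ cells and at most as many facets. Thus
\begin{equation}\label{eq:size}
V\le9(3d/\gamma)^d .
\end{equation}

Every agent of $C$ has uniform inputs, the loss $|u-y|$, and targets $y\in\{-1,1\}$ with
\begin{equation}\label{eq:y}
\E[y\mid x]=\frac{c_C(x)}{6Gw_C}+\lambda\sum_l\frac{g_{C,l}}{\kappa_l}v_l(x).
\end{equation}
By \eqref{eq:par} and \eqref{eq:w}, both terms are at most $1/2$ in absolute value, so such targets exist. Let $S_C$ be the regularized risk of an agent of $C$. The \emph{cell problem} is to minimize $\tilde S(\bff)=\sum_Cw_CS_C(f_C)$ over admissible configurations. We denote its minimizer by $\tilde\bff$. Its floors $\Delta_c$ and $\bar\Delta_c$ are defined like $\Delta$ and $\bar\Delta$, with the constraints $\|u_e\|_1\le1$ and $\E\|u_e\|_1\le1$, respectively.

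\section{Model Order Analysis}\label{sec:res}

We first state the assumptions, then the upper bounds, and then the lower bounds.

\begin{assumption}\label{as:kernel}
The kernel has the form \eqref{eq:kernel}, and each $x_i$ is uniform on the torus.
\end{assumption}
\begin{assumption}\label{as:loss}
Each loss is convex and $1$-Lipschitz in its first argument, with $\E|\ell_i(0,y_i)|<\infty$.
\end{assumption}
\begin{assumption}\label{as:prox}
Each $h_{ij}:\mathbb R^2\to\mathbb R_+$ is jointly convex with $h_{ij}(0,0)=0$, and $\xi:=\min_{ij}\gamma_{ij}>0$.
\end{assumption}
The law of $y_i$ given $x_i$ may vary freely between agents. By Assumption \ref{as:prox}, $\bff=0$ is a Slater point with margin $\xi$. We begin with elementary benchmarks, which follow from spectral truncation.

\begin{prop}\label{prop:easy}
Let Assumptions \ref{as:kernel}--\ref{as:prox} hold. If there is one agent, or if every $h_{ij}(u,u')=(u-u')^2$, then $\Delta(\cF_M)\le\min\{M^{-1/2},(2\lambda M)^{-1}\}$. If every $h_{ij}(u,u')=|u-u'|$, then $\Delta(\cF_M)\le(1+2/\xi)M^{-1/2}$.
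\end{prop}

The next result removes the dependence on $\xi$, for all proximity functions. Let $\cT_M\subset\cF_M$ be the space of trigonometric polynomials in $\cH$ of degree at most $\lfloor(M^{1/p}-1)/2\rfloor$ in each variable.

\begin{thm}\label{thm:upper}
Let Assumptions \ref{as:kernel}--\ref{as:prox} hold, and let $\hk_\omega\le L|\omega|^{-r}$ for all $\omega\ne0$, where $r\in\{1,2\}$. Then, for every network and all tolerances,
\[
\Delta(\cT_M)\le\ve_M:=\min\Big\{\sqrt\varrho,\ \frac\varrho{2\lambda}\Big\},\qquad \varrho=5^rLM^{-r/p}.
\]
\end{thm}

Every Lipschitz kernel satisfies the hypothesis with $r=1$, by integration by parts. Gaussian and Mat\'ern kernels satisfy it with $r=2$. Since $\cT_M$ does not depend on the data, the bound can be approached online with the constraint tightening used in \cite{halk}.

\begin{corollary}\label{cor:online}
In the setting of Thm. \ref{thm:upper}, for all large $T$, a decentralized stochastic primal-dual method with iterates $\bff_t\in(\cT_M\cap\cB)^V$ achieves
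\[
\frac1T\sum_{t=1}^T\E[S(\bff_t)-S(\bff^\star)]\le\ve_M+O(T^{-1/2}),\qquad \frac1T\sum_{t=1}^T\E H_{ij}(\bff_t)\le\gamma_{ij}\quad\text{for all links}.
\]
The constant in $O(T^{-1/2})$ and the threshold on $T$ depend on the network and its constraints, but not on $M$.
\end{corollary}

These three statements are proved in Appendix \ref{app:upper}. For the lower bounds, an \emph{absolute-value instance} is an instance of \eqref{eq:prob} with uniform inputs, absolute loss, targets in $\{-1,1\}$, $h_{ij}(u,u')=|u-u'|$, positive tolerances, and a connected network of maximum degree at most three. We write $\gtrsim$ for an inequality that holds up to a positive constant and a fixed power of $\log M$.

\begin{thm}\label{thm:sat}
Let $\kappa$ have the form \eqref{eq:kernel} with full spectrum, and let $\kappa_*=\min_{|\omega|\le1}\hk_\omega$. Let $\lambda\in(0,1]$ and $M\ge2$.
\begin{itemize}
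\item[(i)] For an absolute constant $c>0$, some absolute-value instance has
\[
\Delta(\cF_M)\ge c\,\kappa_*\,p^{-6}(M\log M)^{-2/p}.
\]
\item[(ii)] If $\kappa$ is a Mat\'ern kernel, then some absolute-value instance with $V,1/\xi\le M^{O(1)}$ has $\bar\Delta(\cF_M)\gtrsim M^{-2/p}$. Here the constants depend on $p$, $\kappa$ and $\lambda$.
\end{itemize}
\end{thm}

For example, the periodic Gaussian kernel with $\varsigma^2=p$ has $\kappa_*\ge1/(7p)$. With $\lambda=1$, a gap below $c'p^{-7}$ then requires more than $2^p$ terms on some network, for an absolute constant $c'>0$. By Prop. \ref{prop:easy}, $O(p^7)$ terms suffice for that gap if the absolute difference is replaced by its square.

To reach the exponent $2p$, we add a lacunary series to the kernel. Let $\kappa^{\rm Mat}$ have coefficients proportional to $(1+|\omega|^2)^{-p-1}$ and summing to one, and let
\begin{equation}\label{eq:sharp}
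\kappa^\sharp(x,x')=\frac12\kappa^{\rm Mat}(x,x')+\frac1{4p}\sum_{j=1}^p\sum_{i\ge0}\frac{\cos2\pi2^i(x_j-x_j')}{2^i(i+1)^2}.
\end{equation}
This kernel has the form \eqref{eq:kernel}. It is $C^1$, hence Lipschitz, because $\sum_\omega|\omega|\hk^\sharp_\omega<\infty$.

\begin{thm}\label{thm:lip}
Let $\kappa=\kappa^\sharp$, $M\ge2$ and $M^{-1/(2p)}\le\lambda\le1$. Some absolute-value instance with $V,1/\xi\le M^{O(\log M)}$ has
\[
\bar\Delta(\cF_M)\gtrsim M^{-1/p}/\lambda ,
\]
with constants that depend only on $p$. For $\lambda=M^{-1/(2p)}$, the right side is $M^{-1/(2p)}$.
\end{thm}

Thms. \ref{thm:sat} and \ref{thm:lip} are proved in Appendix \ref{app:lower}. Since $\cK_M\subset\cF_M$, they apply to kernel dictionaries, however the dictionary points are selected. Solving their bounds and that of Thm. \ref{thm:upper} for $M$ gives the following.

\begin{corollary}\label{cor:eps}
Fix $p$ and $\kappa$. Let $M(\ve)$ be the least $M$ such that $\Delta(\cF_M)\le\ve$ for all $\lambda\in(0,1]$ and all instances satisfying Assumptions \ref{as:kernel}--\ref{as:prox}. Then $M(\ve)=O(\ve^{-2p})$ for every Lipschitz kernel, $M(\ve)=\tilde\Theta(\ve^{-2p})$ for $\kappa^\sharp$, and $M(\ve)=\tilde\Theta(\ve^{-p/2})$ for periodic Gaussian and Mat\'ern kernels. If $\lambda$ is held fixed, the answer for $\kappa^\sharp$ is $\tilde\Theta(\ve^{-p})$. For $\kappa^\sharp$ and the Mat\'ern kernels, the same holds with $\bar\Delta$ in place of $\Delta$.
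\end{corollary}

One may ask whether Thm. \ref{thm:upper} holds with kernel dictionaries in place of Fourier features. In general it does not, with any exponent. The proof is in Appendix \ref{app:dict}.

\begin{thm}\label{thm:dict}
Let $p=\lambda=1$, and let $(\vartheta_M)$ be any positive sequence tending to zero. There is a real-analytic kernel of the form \eqref{eq:kernel}, with full spectrum, such that for infinitely many $M$ some absolute-value instance has $\bar\Delta(\cK_M)\ge\vartheta_M$.
\end{thm}

\begin{remark}[Constraint violation]\normalfont
On an absolute-value instance, suppose that $\E H_{ij}(\bff)\le(1+\upsilon)\gamma_{ij}$ on all links, with $\upsilon\ge0$. Dividing $\bff$ by $1+\upsilon$ restores feasibility on average and raises $S$ by at most $\upsilon$. Each lower bound on $\bar\Delta$ is therefore a lower bound on the gap plus the relative violation $\upsilon$.
\end{remark}

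\begin{remark}[The norm ball]\label{rem:ball}\normalfont
We do not show that the constraint $f_i\in\cB$ is inactive at the optimum of our instances. However, Thms. \ref{thm:sat}--\ref{thm:dict} remain true if $\cB$ is replaced by a larger ball or by $\cH$. Their proofs use the radius only in \eqref{eq:quad}. Since $|u-y|\ge1-uy$ for all real $u$, that identity becomes a lower bound on $\tilde S$ that is exact on the unit ball, which is all that Lemma \ref{lem:defect} needs.
\end{remark}

\section{Conclusion}

For translation-invariant kernels on the torus with uniform inputs, and with Fourier features allowed, we determined up to logarithms the model order that guarantees gap $\ve$ per agent and zero violation on all networks. It is $\ve^{-2p}$ for the worst Lipschitz kernel and $\ve^{-p/2}$ for Gaussian and Mat\'ern kernels, while an isolated agent needs $O(\ve^{-2})$ terms. Our examples use small tolerances: polynomially small for Mat\'ern kernels, quasi-polynomially small for $\kappa^\sharp$, and exponentially small in a power of $1/\ve$ for the Gaussian. The sharp joint dependence on $\ve$ and $\xi$ remains open. So does the Gaussian case with agent-specific dictionaries and feasibility only on average.

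\appendices

\section{Proof of Prop. \ref{prop:easy}, Thm. \ref{thm:upper} and Corollary \ref{cor:online}}\label{app:upper}

Let $U$ multiply the $k$-th eigenfunction by $m_k\in[0,1]$, and suppose that $\sigma_k(1-m_k)\le\varrho$ for all $k$. Let $f\in\cB$ have coefficients $f_k$ in the $L^2$-normalized eigenbasis, and put $Y=\sum_kf_k^2(1-m_k)/\sigma_k\in[0,1]$. Then
\[
\|f-Uf\|_1^2\le\sum_kf_k^2(1-m_k)^2\le\varrho Y,\qquad \|f\|_\cH^2-\|Uf\|_\cH^2\ge Y.
\]
So $Uf\in\cB$, and each agent's regularized risk rises by at most $\sqrt{\varrho Y}-\lambda Y/2$. Hence
\begin{equation}\label{eq:mult}
S(U\bff^\star)-S(\bff^\star)\le\min\{\sqrt\varrho,\ \varrho/(2\lambda)\}.
\end{equation}
We also note that multiplying $\bff\in\cB^V$ by $1-t$, with $t\in[0,1]$, raises $S$ by at most $t$.

For Prop. \ref{prop:easy}, take $U=\Pi_M$ and $\varrho=1/M$. This projection contracts $L^2$, so it preserves squared constraints. For absolute constraints, \eqref{eq:tail} gives $H_{ij}(\Pi_M\bff^\star)\le(1+2M^{-1/2}/\xi)\gamma_{ij}$. Dividing by the factor in parentheses restores feasibility and costs at most $2M^{-1/2}/\xi$.

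For Thm. \ref{thm:upper}, take $Uf=J_m*f$ with $m=\lfloor(M^{1/p}-1)/2\rfloor$. Since $m+2\ge M^{1/p}/2$, \eqref{eq:J} gives
\[
1-\hat J_\omega\le\min\{1,25|\omega|^2M^{-2/p}\}\le(5|\omega|M^{-1/p})^r,
\]
so \eqref{eq:mult} holds with the stated $\varrho$. Feasibility follows from Jensen's inequality and translation invariance:
\[
H_{ij}(U\bff^\star)\le\iint J_m(z)\,h_{ij}\big(f_i^\star(x-z),f_j^\star(x-z)\big)\,dz\,dx=H_{ij}(\bff^\star).
\]

For Corollary \ref{cor:online}, let $0<\nu\le\xi/2$ and $\mathcal L(\bff,\mu)=S(\bff)+\sum\mu_{ij}(H_{ij}(\bff)-\gamma_{ij}+\nu)$ on $(\cT_M\cap\cB)^V$. The point $0$ has margin at least $\xi/2$, and $S(0)-S(\bff)\le1$. So there is a saddle point $(\bff_\nu,\mu_\nu)$ with $\|\mu_\nu\|_1\le2/\xi$. Run projected stochastic subgradient descent-ascent with step $T^{-1/2}$ and multipliers in $[0,1+2/\xi]$. The subgradient of agent $i$ includes the terms from both $H_{ij}$ and $H_{ji}$, and requires only messages from its neighbors. The domains are bounded and the subgradients are bounded independently of $M$ and $\nu$. The standard telescoping estimate \cite{nemirovski} therefore gives, for each fixed $\mu$ in the box,
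\[
\frac1T\sum_t\E[\mathcal L(\bff_t,\mu)-\mathcal L(\bff_\nu,\mu_t)]\le C_0T^{-1/2},
\]
with $C_0$ independent of $M$ and $\nu$. Set $\nu=C_0T^{-1/2}$, and note that $\mathcal L(\bff_\nu,\mu_t)\le S(\bff_\nu)\le\mathcal L(\bff_t,\mu_\nu)$. The choice $\mu=\mu_\nu+\be_{ij}$ gives the constraint bound. The choice $\mu=0$ gives $\frac1T\sum_t\E S(\bff_t)\le S(\bff_\nu)+\nu$. Finally, $(1-\nu/\xi)U\bff^\star$ satisfies the tightened constraints, so $S(\bff_\nu)\le S(\bff^\star)+\ve_M+\nu/\xi$. \hfill$\blacksquare$

\section{Proof of Thms. \ref{thm:sat} and \ref{thm:lip}}\label{app:lower}

The proof uses Lemmas \ref{lem:test}--\ref{lem:reduce}, which are stated and proved in Appendices \ref{app:test}--\ref{app:reduce}. Let $n$ be the least power of two with $n\ge C_1K(M\ln2M)^{1/p}$. Then $N\ge C_1^pM\ln2M$ and $\ln n\le(2+\ln(2C_1K))\ln2M$. Since $K<2^{17}p^2$, a large enough absolute constant $C_1$ ensures
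\begin{equation}\label{eq:n}
N\ge300p^2M\ln n,\qquad n\le C_2\,p^2(M\ln M)^{1/p},
\end{equation}
with $C_2$ absolute. Fix the shifts given by Lemma \ref{lem:count}.

\emph{Exact feasibility.} By Lemmas \ref{lem:defect} and \ref{lem:rigid}, every admissible $\bff$ with $\tilde S(\bff)\le\tilde S(\tilde\bff)+\ve_0$ satisfies
\begin{equation}\label{eq:small}
\Err(\bff)\le\frac3{100}+\frac1{32}\le\frac1{16}.
\end{equation}
By Lemma \ref{lem:count}, every configuration with values in $\cF_M$ has $\Err\ge1/8$. Therefore
\begin{equation}\label{eq:det}
\Delta_c(\cF_M)\ge\ve_0 .
\end{equation}

\emph{Feasibility on average.} Let $\bff$ be any configuration with values in $\cF_M$, admissible or not. Put $f_C'=f_C+\Pi_M(\tilde f_C-f_C)$. The difference of any two functions $f'_C$ lies in $\cF_{3M}$, so $\Err(\bff')\ge1/8$ by Lemma \ref{lem:count}. On the other hand, \eqref{eq:small} applies to $\tilde\bff$. Using Lemma \ref{lem:test}(a), then Cauchy--Schwarz with \eqref{eq:tail} and \eqref{eq:w}, we get
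\[
\frac1{16}\le\frac2{N\gamma}\sum_CP_C\|f_C'-\tilde f_C\|_1\le\frac2{N\gamma}\sqrt{3\sigma_{M+1}}\ \|\bff-\tilde\bff\|_w,
\]
where $\|\bff\|_w^2=\sum_Cw_C\|f_C\|_\cH^2$. Since $N\gamma=\tau/b$, it follows that
\begin{equation}\label{eq:far}
\|\bff-\tilde\bff\|_w^2\ge\frac{\tau^2}{3072\,b^2\sigma_{M+1}}.
\end{equation}
Now let $\bff$ be random, with values in $\cF_M\cap\cB$ and $\E\|u_e\|_1\le1$ for all $e$. Its mean $\bar\bff$ is admissible by Jensen's inequality. The function $\tilde S$ is $\lambda$-strongly convex in $\|\cdot\|_w$, and $\tilde\bff$ minimizes it over the convex set of admissible configurations. Hence
\[
\E\tilde S(\bff)-\tilde S(\tilde\bff)\ge\frac\lambda2\E\|\bff-\bar\bff\|_w^2+\frac\lambda2\|\bar\bff-\tilde\bff\|_w^2=\frac\lambda2\E\|\bff-\tilde\bff\|_w^2 .
\]
Together with \eqref{eq:far}, this gives
\begin{equation}\label{eq:avg}
\bar\Delta_c(\cF_M)\ge\frac{\lambda\tau^2}{6144\,b^2\sigma_{M+1}} .
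\end{equation}
We take $\delta$ to be half the right side of \eqref{eq:det} or \eqref{eq:avg}, as appropriate. This is at most one, because the zero configuration has gap at most one. By Lemma \ref{lem:reduce}, the network then satisfies the same bound with a factor $1/2$. It remains to evaluate the parameters \eqref{eq:par} and \eqref{eq:tau}.

\emph{Thm. \ref{thm:sat}(i).} Use (D1). Then $1\le\Gamma\le3p/\kappa_*$, so $a\ge\kappa_*/(6p)$, and $A\le pn^2/3$. Thus $\ve_0\ge10^{-6}\kappa_*/(2p^2n^2)$. The claim follows from \eqref{eq:n} and \eqref{eq:det}.

\emph{Thm. \ref{thm:sat}(ii).} Use (D1) again, and put $R=M^{1/p}$, so that $n\lesssim R$. The number $a$ is constant, $\ve_0\gtrsim R^{-2}$, and $\underline\kappa\gtrsim R^{-2s}$. So $\tau^2\gtrsim R^{-2s-2}$. The number of eigenvalues above $t$ is $O(t^{-p/(2s)})$, so $\sigma_{M+1}=O(R^{-2s})$. Now \eqref{eq:avg} gives $\bar\Delta_c(\cF_M)\gtrsim R^{-2}$. Both $1/\gamma$ and $1/\delta$ are polynomially bounded in $M$, and $d=2p+1$. By \eqref{eq:size}, so are $V$ and $1/\xi=2V/(\delta\gamma)$.

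\emph{Thm. \ref{thm:lip}.} Use (D2), and let $s=p+1$. The lacunary terms in \eqref{eq:sharp} add only $O(\log(2/t))$ to the number of eigenvalues above $t$. So again $\sigma_{M+1}=O(R^{-2s})$ and $\underline\kappa\gtrsim R^{-2s}$. The eigenvalue at $2^i\be_j$ is at least $2^{-i}(i+1)^{-2}/(8p)$, whence $\Gamma=O(n\log^2n)\lesssim R$. Also $A=p\log_2n$. Since $\lambda\ge R^{-1/2}$, we obtain
\[
a\gtrsim\frac1{\lambda R},\qquad\ve_0\gtrsim\frac1{\lambda R},\qquad\lambda\ge\frac1{\lambda R}.
\]
Consequently,
\[
\lambda\tau_0^2=\min\{\lambda a^2,\ \lambda\underline\kappa/4,\ \underline\kappa\,\ve_0\}\gtrsim\frac{R^{-2s}}{\lambda R},
\]
and \eqref{eq:avg} gives $\bar\Delta_c(\cF_M)\gtrsim1/(\lambda R)$. The bounds on $V$ and $1/\xi$ follow from \eqref{eq:size}, now with $d=O(\log M)$. \hfill$\blacksquare$

\section{Proof of Thm. \ref{thm:dict}}\label{app:dict}

We take $\hk_\omega=2^{-|\omega|-2}$, except at a sparse set of large frequencies $\pm n_j$. Under (D1), the number $\ve_0=\ve_0(n)$ depends only on $n$, $\hk_0$ and $\hk_1$. Start with $n_1=2K$. Given $n_j$, choose $M_j\ge j$ with $\vartheta_{M_j}\le\ve_0(n_j)/2$, and then a power of two $n_{j+1}>n_j+2M_j$. Set $\hk_{\pm n_j}=2^{-n_j-4M_j-3}$. The coefficients are positive, sum to less than one, and decay exponentially.

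Fix $j$ and write $n=n_j$, $M=M_j$. If $u\in\cK_{2M}$, then $\hat u_\omega=\hk_\omega m_\omega$, where $m_\omega=\sum_{l=1}^{2M}w_l\zeta_l^\omega$ and $|\zeta_l|=1$. The sequence $m_\omega$ satisfies the linear recurrence with characteristic polynomial $\prod_l(t-\zeta_l)$. The constant coefficient of this polynomial has modulus one, and the moduli of all its coefficients sum to at most $2^{2M}$. None of $n+1,\dots,n+2M$ is exceptional, so
\begin{equation}\label{eq:turan}
|\hat u_n|\le\hk_n2^{2M}\max_{1\le i\le2M}|m_{n+i}|\le\hk_n2^{2M}2^{n+2M+2}\|u\|_1=\tfrac12\|u\|_1 .
\end{equation}

Build the network with (D1), this $n$, and any shifts. Let $\bff$ be a random configuration with values in $\cK_M\cap\cB$ and $\E\|u_e\|_1\le1$. Its mean $\bar\bff$ is admissible, and by \eqref{eq:turan} each increment $\bar u_e$ has $n$-th Fourier coefficient at most $1/2$ in modulus. We have $\cos2\pi nx\ge1-2n^2\sin^2\pi x\ge1-8q(x)$. Let $\eta=1-\|\bar u_e^+\|_1\ge\|\bar u_e^-\|_1$. By \eqref{eq:De},
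\[
\frac12\ge\int\bar u_e(x)\cos2\pi n(x-z_e)\,dx\ge1-2\eta-8\int\bar u_e^+(x)q(x-z_e)\,dx\ge1-8D_e .
\]
Thus $D(\bar\bff)\ge1/16$. By Lemma \ref{lem:defect}, $\E\tilde S(\bff)\ge\tilde S(\bar\bff)>\tilde S(\tilde\bff)+\ve_0$. Lemma \ref{lem:reduce} with $\delta=\ve_0/2$ gives $\bar\Delta(\cK_M)\ge\ve_0/2\ge\vartheta_M$. \hfill$\blacksquare$

\section{Statement and Proof of Lemma \ref{lem:test}}\label{app:test}

We collect three properties of the vector $\chi(x)=(\chi_k(x))_{k=1}^N$.

\begin{lemma}\label{lem:test}
(a) $\|Xu\|_1\le\|u\|_1$. (b) $\|\chi(x)-\chi(z)\|_1\le2\sqrt{q(x-z)}$. (c) The average of $\|\chi(z)-\be_{k(z)}\|_1$ over $z\in\Lambda$ is at most $1/32$.
\end{lemma}

\begin{IEEEproof}
Part (a) holds because the $\chi_k$ are nonnegative and sum to one.

For (b), let $\varphi_x(y)=n^{-p/2}\sum_{\omega\in\{0,\dots,n-1\}^p}e^{2\pi\mathrm i\omega^T(x-y)}$. Then $|\varphi_x(y)|^2=n^p\psi(x-y)$ and $|\int\varphi_x\bar\varphi_z|^2=\psi(x-z)$. With $t=\int|\varphi_x||\varphi_z|\ge\sqrt{\psi(x-z)}$, Cauchy--Schwarz gives
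\[
\|\chi(x)-\chi(z)\|_1\le\int\big||\varphi_x|^2-|\varphi_z|^2\big|\le\sqrt{(2-2t)(2+2t)}\le2\sqrt{1-\psi(x-z)} .
\]
Now apply \eqref{eq:q}.

For (c), let $Y\in[-\frac12,\frac12]^p$ have density $n^p\psi$. Then $\|\chi(z)-\be_{k(z)}\|_1=2\Pr[z+Y\notin Q_{k(z)}]$. The density of $Y_j$ at $y$ is at most $1/(4ny^2)$, so $\Pr[|Y_j|\ge\sqrt K/n]\le1/(2\sqrt K)$. The fraction of sites whose $j$-th coordinate is within $\sqrt K/n$ of a multiple of $K/n$ is at most $(4K^{3/2}+1)/(2K^2)\le3/\sqrt K$. Summing over $j$, the average is at most $7p/\sqrt K\le1/32$.
\end{IEEEproof}

\section{Statement and Proof of Lemma \ref{lem:defect}}

The targets \eqref{eq:y} were chosen so that the objective controls the defect.

\begin{lemma}\label{lem:defect}
For any shifts, every admissible $\bff$ with $\tilde S(\bff)\le\tilde S(\tilde\bff)+\ve_0$ has $D(\bff)\le10^{-4}$.
\end{lemma}

\begin{IEEEproof}
The outer normal of a cell integrates to zero over its boundary. On a facet $e$, the outer normal of $e^\pm$ is $\mp v(z_e)/|v|$. Therefore
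\[
\mathbf n_C=\sum_{e:\,e^+=C}\frac{\pi_e}\gamma v(z_e)-\sum_{e:\,e^-=C}\frac{\pi_e}\gamma v(z_e).
\]
Substituting \eqref{eq:peak} into \eqref{eq:defect} and collecting terms by cells gives $D(\bff)=A-\sum_C\int f_Cc_C$. For $|u|\le1$ and $y=\pm1$, we have $|u-y|=1-uy$. Also $\int f\sum_lg_{C,l}v_l/\kappa_l=\langle f,g_C\rangle_\cH$. So \eqref{eq:y} yields, for configurations with values in $\cB$,
\begin{equation}\label{eq:quad}
\tilde S(\bff)=\text{const}+\frac{D(\bff)}{6G}+\frac\lambda2\sum_Cw_C\|f_C-g_C\|_\cH^2 .
\end{equation}

We compare with the configuration
\[
f_C^\circ=\gamma\sum_{z\in\Lambda}I_z(\theta_C)\,J(\cdot-z).
\]
Its increments are $u_e=J(\cdot-z_e)$, which have $L^1$ norm one. By \eqref{eq:J} and \eqref{eq:q},
\[
D(\bff^\circ)=\int qJ=\sum_{\omega\in W}\beta_\omega\frac{1-\hat J_\omega}2\le\frac p{K^2}\le2^{-32}.
\]
Write $\tau I_z(\theta_C)=\theta_C^Tv(z)+\epsilon_z$, where $|\epsilon_z|\le\tau$. Averaging over $\Lambda$ integrates exactly every trigonometric polynomial of degree less than $2Kn$ in each variable. This applies to $z\mapsto J(x-z)$ and to $z\mapsto\theta_C^Tv(z)J(x-z)$. Hence
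\[
f_C^\circ-g_C=\frac1{|\Lambda|}\sum_z\epsilon_zJ(\cdot-z)
\]
is bounded by $\tau$ and has degree at most $Kn$. By \eqref{eq:tau},
\[
\|f_C^\circ-g_C\|_\cH^2\le\tau^2/\underline\kappa\le\min\{1/4,\ \ve_0/\lambda\}.
\]
Since $\|g_C\|_\cH\le1/2$, the configuration $\bff^\circ$ is admissible. So $\tilde S(\bff)\le\tilde S(\bff^\circ)+\ve_0$, and \eqref{eq:quad} gives
\[
D(\bff)\le D(\bff^\circ)+6G\cdot\tfrac32\ve_0\le2^{-32}+1.35\cdot10^{-5}\le10^{-4}.
\]
\end{IEEEproof}

\section{Statement and Proof of Lemma \ref{lem:rigid}}

A small defect forces a configuration to reproduce the crossing counts $Z$.

\begin{lemma}\label{lem:rigid}
Every admissible $\bff$ satisfies $D(\bff)\ge0$ and $\Err(\bff)\le3\sqrt{D(\bff)}+1/32$.
\end{lemma}

\begin{IEEEproof}
Split $u_e=u_e^+-u_e^-$ into its positive and negative parts. Let $\eta=1-\|u_e^+\|_1$, so that $\|u_e^-\|_1\le\eta\le1$. Since $A-q\ge0$ and $A\ge1$,
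\begin{equation}\label{eq:De}
D_e\ge A-\int u_e^+(x)\big(A-q(x-z_e)\big)dx\ge\eta+\int u_e^+(x)\,q(x-z_e)\,dx\ge0 .
\end{equation}
Next,
\[
Xu_e-\chi(z_e)=\int u_e^+(x)\big(\chi(x)-\chi(z_e)\big)dx-\eta\,\chi(z_e)-Xu_e^- .
\]
By Lemma \ref{lem:test}(a),(b) and Cauchy--Schwarz, the $\ell_1$ norm of this vector is at most
\[
2\Big(\int u_e^+(x)q(x-z_e)\,dx\Big)^{1/2}+2\sqrt\eta\le3\sqrt{D_e}.
\]
We average over $\pi$ and use Jensen's inequality, \eqref{eq:pi} and Lemma \ref{lem:test}(c) to get
\begin{equation}\label{eq:bump}
\sum_e\pi_e\|Xu_e-\be_{k(z_e)}\|_1\le3\sqrt{D(\bff)}+1/32 .
\end{equation}

Almost surely, the random segment meets the hyperplanes one at a time. Because $v_0=1$, it crosses each facet that it meets from $e^-$ to $e^+$. So
\[
X(f_{C^+}-f_{C^-})/\gamma-Z=\sum_{e\text{ crossed}}\big(Xu_e-\be_{k(z_e)}\big).
\]
The starting points of segments that cross $e$ have volume at most $\rho\tau\area(e)/|v|$, out of a total volume of at least $(1-\rho)\vol(\cU)$. Since $\rho\le(\ln2)/b$ and $b\ge4$,
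\[
\Pr[e\text{ crossed}]\le\frac{\rho\,bN\pi_e}{1-\rho}\le N\pi_e .
\]
The triangle inequality and \eqref{eq:bump} finish the proof.
\end{IEEEproof}

\section{Statement and Proof of Lemma \ref{lem:count}}

Short expansions cannot reproduce the crossing counts. We use Warren's theorem \cite{warren} in the following form \cite[Cor. 2.1]{gj}: if $N\ge k$, then $N$ real polynomials of degree at most $g$ in $k$ variables take at most $(8egN/k)^k$ sign vectors in $\{-,0,+\}^N$.

\begin{lemma}\label{lem:count}
Let $N\ge300p^2M\ln n$. There are shifts such that $\Err(\bff)\ge1/8$ for every configuration whose differences $f_C-f_{C'}$ all lie in $\cF_{3M}$.
\end{lemma}

\begin{IEEEproof}
Let $\cP\subset\{0,1\}^N$ be the set of patterns $(\mathbf 1[(Xu)_k>\gamma/2])_k$ with $u\in\cF_{3M}$. This set does not depend on the shifts.

Each $\chi_k$ has degree less than $n$ in each variable, so $X$ annihilates all but $(2n-1)^p$ of the Fourier features. Each of the $3M$ terms of $u$ may thus be taken to be one of these features or a kernel evaluation. This leaves at most $n^{6pM}$ choices of types. For a kernel evaluation with center $x$, the number $\int\kappa(x,\cdot)\chi_k$ is a polynomial of degree at most $p(n-1)$ in the $2p$ variables $\cos2\pi x_j$, $\sin2\pi x_j$. So, once the types are fixed, the quantities $(Xu)_k-\gamma/2$ are polynomials of degree at most $pn$ in at most $3M(2p+1)\le9pM\le N$ variables. Since $8ep\le n$ and $N\le n^p$, Warren's theorem gives
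\[
\ln|\cP|\le6pM\ln n+9pM(p+2)\ln n\le33p^2M\ln n\le N/8 .
\]

Now draw the shifts independently and uniformly from $[0,1)$. For fixed $\theta$, each site is crossed independently with probability $\rho$. Since $(1-\rho)^b=1/2$, the bits $B_k=\mathbf 1[Z_k\ge1]$ are independent and fair. The Hamming distance from $B$ to a fixed pattern has mean $N/2$ and is sub-Gaussian with variance proxy $N/4$. By the maximal inequality for sub-Gaussian variables,
\[
\E\,\mathrm{dist}(B,\cP)\ge\frac N2-\sqrt{\frac{N\ln|\cP|}2}\ge\frac N4 .
\]
The law of $\theta$ does not depend on the shifts. We may therefore fix shifts for which the expectation over $\theta$ alone is at least $N/4$. If the $k$-th bit of the pattern of $u$ differs from $B_k$, then $|(Xu)_k/\gamma-Z_k|\ge1/2$. Applying this to $u=f_{C^+}-f_{C^-}$ gives $\Err(\bff)\ge1/8$.
\end{IEEEproof}

\section{Statement and Proof of Lemma \ref{lem:reduce}}\label{app:reduce}

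The last lemma transfers lower bounds from the cell problem to the network of degree three.

\begin{lemma}\label{lem:reduce}
For $\cF\in\{\cK_M,\cF_M\}$, the network of Sec. \ref{sec:con} satisfies $\Delta(\cF)\ge\Delta_c(\cF)-\delta$ and $\bar\Delta(\cF)\ge\bar\Delta_c(\cF)-\delta$.
\end{lemma}

\begin{IEEEproof}
Giving every agent of $C$ the function $\tilde f_C$ is feasible, so $S(\bff^\star)\le\tilde S(\tilde\bff)$. Let $\bff$ be a random element of $(\cF\cap\cB)^V$ that is feasible on average. In each cell choose an agent $i(C)$ with the least value of $\E S_C(f_i)$, and put $f'_C=f_{i(C)}/(1+\delta)\in\cF\cap\cB$.

The agents $i(e^-)$ and $i(e^+)$ are joined by one link of tolerance $\gamma$ and at most $2V$ links of tolerance $\xi$. Hence $\E\|f_{i(e^+)}-f_{i(e^-)}\|_1\le(1+\delta)\gamma$, and the increments of $\bff'$ satisfy $\E\|u_e\|_1\le1$. Each $S_C$ is convex and nonnegative with $S_C(0)=1$, so $S_C(f'_C)\le S_C(f_{i(C)})+\delta$. Therefore $\E\tilde S(\bff')\le\E S(\bff)+\delta$, which proves the second inequality. If $\bff$ is deterministic then so is $\bff'$, which proves the first.
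\end{IEEEproof}

\end{document}
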